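# THE CENTRE OF A SYMMETRIC BATHTUB INTENSITY: A LOGARITHMIC LOSS OF EFFICIENCY UNDER GAMMA AND DIRICHLET PROCESS PRIORS

Claude

*Autonomous unpublished manuscript*

SUMMARY. A Poisson intensity is modelled as a weighted gamma mixture of the bathtub kernels $I\{|t-a|\ge v\}$, with the centre $a$ unknown. The true intensity is assumed to have a flat bottom, smooth sloping walls and a flat rim. The shape measure of the prior has an atom at zero and a smooth positive density on the walls. It is shown that the posterior of $a$ is asymptotically normal with the efficient variance. The posterior median is also asymptotically normal, but its variance is $(\log n)/3$ times the efficient one, for every intensity and fixed prior in this class. Equal-tailed credible intervals therefore have limiting coverage zero, and stretching them by $\{(\log n)/3\}^{1/2}$ restores the nominal level. Under the same assumptions, these conclusions hold for the centre of a symmetric unimodal circular density with a Dirichlet mixture of uniforms prior.

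AMS *subject classifications.* Primary 62G20; secondary 62F15, 60G55.

*Key words and phrases.* Bathtub intensity, Bernstein–von Mises theorem, centre of symmetry, mixtures of uniforms, weighted gamma process.

## 1. Introduction

James (2003) extended the posterior calculus of Lo and Weng (1989) for mixtures of weighted gamma processes to kernels carrying a Euclidean parameter. One of the kernels listed there already has such a parameter, namely

$$k(t,v,a)=I\{|t-a|\ge v\}.$$

Its mixtures are the bathtub shaped intensities symmetric about $a$. The calculus gives the posterior of $a$ exactly. This article asks how accurate that posterior is.

One would expect it to be efficient. The score for $a$ is odd about $a$ and the scores for the mixing measure are even, so ignorance of the latter costs no information [see Stein (1956) and Stone (1975)]. Let $n$ be the exposure, $\mathcal I$ the Fisher information and $\hat a_n$ the posterior median. Under the assumptions of section 1.1, with a fixed prior, the answer is

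$$\Pi(a\in\cdot\mid\text{data})\approx\mathcal N\Big(\hat a_n,\frac1{n\mathcal I}\Big),\qquad \hat a_n\approx\mathcal N\Big(a_0,\frac{\log n}{3}\cdot\frac1{n\mathcal I}\Big).$$

Thus the posterior has the efficient shape and spread, while the Bayes estimator is not even $\sqrt n$-consistent.

Brunner and Lo (1989) derived the exact posterior for the mode of a symmetric unimodal density under the analogous Dirichlet prior. Diaconis and Freedman (1986) showed that Dirichlet priors placed directly on a symmetric error law can give inconsistent location estimates. Ghosal, Ghosh and Ramamoorthi (1999) obtained consistency with Pólya trees. Efficient normal limits for a centre of symmetry were proved by Castillo (2012a) for Gaussian priors, and by Chae, Kim and Kleijn (2019) for smooth priors including Dirichlet mixtures of normals.

The failures of such limits studied by Castillo (2012b), Castillo and Rousseau (2015) and Rosa (2026) arise from a bias. Here symmetry removes the bias, and the failure lies in the variance. For mixtures of uniforms, Salomond (2014) and Donnet, Rivoirard, Rousseau and Scricciolo (2017) give global rates $n^{-1/3}$ up to logarithms, and Jongbloed, van der Meulen and Pang (2021) give pointwise rates. No limit law for the centre under these priors appears to be known.

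Informally, the mechanism is as follows. A posterior draw is a staircase with about $(n/\log n)^{1/3}$ steps. The noise pins each step to within a fraction $1/\log n$ of the spacing, as in the localization of Golosov (1984). The posterior mean is therefore much rougher than the truth. Its Fisher information determines the variance of the marginal score, whereas the information of the truth determines the curvature.

Sections 2 and 3 fix notation and localize the posterior. Section 4 identifies the staircase and proves that correlations decay along it. Section 5 computes the Fisher information of the posterior mean. The limit theorems are in section 6.

1.1 *The symmetric bathtub model.* Time runs over the circle $\mathbb T=\mathbb R/2\mathbb Z$, identified with $(-1,1]$, and $|t-a|\in[0,1]$ denotes circular distance. One observes a Poisson process $N=\sum_i\delta_{T_i}$ with intensity $n\lambda$, where

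$$\lambda(t)=\int I\{|t-a|\ge v\}\,\mu(dv)=g(|t-a|),\qquad g(x)=\mu[0,x].$$

Fix $0<b_0<b_1<1$ and $0\le\gamma<1/3$, and put $\tau=1/3-\gamma$. A fixed prior corresponds to $\gamma=0$.

**(A)** The true intensity is $\lambda_0(t)=g_0(|t-a_0|)$, with $a_0\in(-1,1)$. The function $g_0$ is positive and continuous. It is constant on $[0,b_0]$ and on $[b_1,1]$, and is $C^2$ with $g_0'>0$ on $[b_0,b_1]$.

**(B)** The measure $\mu$ is weighted gamma with shape $n^\gamma\alpha$ and a positive $C^1$ weight $\beta$ on $[0,b_1]$. Here $\alpha$ consists of an atom at $0$ and a positive $C^1$ density $\alpha'$ on $[b_0,b_1]$. Independently, $a$ has a bounded prior density which is continuous and positive at $a_0$.

The Fisher information for $a$ is

$$\mathcal I=\int_{\mathbb T}\frac{\lambda_0'^2}{\lambda_0}=2\int_{b_0}^{b_1}\frac{g_0'^2}{g_0}.$$

If the prior of $a$ is carried by $(b_1-1,1-b_1)$, the circle may be cut at $\pm1$. The model is then the usual one on the interval $[-1,1]$.

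## 2. Weighted Gamma Random Measures on a Grid

Rotate so that $a_0=0$. Throughout, $n$ is large, and positive constants $c,C$ depend only on the truth and the prior. Expectation under the truth is $\mathbb E$, and prior expectation over $\mu$ is $\mathcal G$.

Let $m=\lfloor(\log n)^{1/4}\rfloor$, and let $K$ be the multiple of $m$ nearest to $(b_1-b_0)(n/\log n)^{1/3}$. Put

$$r=\frac{b_1-b_0}{K},\quad L=nr^3=\log n+o(1),\quad h=\frac{L^3}{\sqrt n},\quad R=rn^{1/1000},\quad\eta=n^{-1/13}.$$

The points $\xi_k=b_0+kr$ divide $[b_0,b_1]$ into *cells*, which are grouped into *blocks* of $m$ consecutive cells. Write

$$D(x)=\{g(x)-g_0(x)\}/r,\qquad D_k=D(\xi_k).$$

Let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of $g_0'$ on $[b_0,b_1]$.

The locations $v_j$ and sizes $S_j$ of the jumps of $g$ in $[b_0,b_1]$ form a Poisson process with intensity $S^{-1}e^{-S/\beta(v)}dS\,n^\gamma\alpha(dv)$. The disintegration in Lemma 2 of James (2003) reads, for $F\ge0$,

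$$\mathcal G\int F(v,\mu)\,\mu(dv)=\int\!\!\int_0^\infty\mathcal G[F(v,\mu+S\delta_v)]\,e^{-S/\beta(v)}dS\,n^\gamma\alpha(dv).\tag{1}$$

Let $J=(\xi_i,\xi_j]$. The values $D_i=y$ and $D_j=z$ determine the increment $\Delta$ of $g$ over $J$. Apply (1) after dividing by $\mu(J)$. This shows that the prior density of $D_j$ given $D_i=y$, weighted by a functional $F$ of the path on $J$, is

$$W_J(y,z;F)=\frac r\Delta\int_J\mathcal G\big[e^{-S/\beta(v)}F(\mu+S\delta_v);\,S>0\big]\,n^\gamma\alpha(dv),\qquad S=\Delta-\mu(J).\tag{2}$$

In particular, $W_J(y,z;1)\le Cn^\gamma$ whenever $\Delta\ge r$. For a cell or a block, the gamma tail gives $\mathcal G\{\mu(J)>1/n\}=O(n^\gamma|J|L)\to0$. Hence $W_J(y,z;1)\ge cr$ for a cell when $\Delta\asymp r$.

Let $X_a$ be the point process of the folded data $x_i=|T_i-a|$, and put $Z_a=X_a-2ng_0\,dx$. Given $a$, the posterior of $g$ is Markov in $x$. Its density with respect to the prior is proportional to $\exp H^a_{[0,1]}$, where

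$$H_J^a=\int_J\log(g/g_0)\,dZ_a-2n\int_J\{g-g_0-g_0\log(g/g_0)\}\,dx.\tag{3}$$

Let $\|Z\|_J$ be the supremum of $|Z(J')|$ over subintervals $J'$ of $J$. Integration by parts gives

$$\Big|\int_Jf\,dZ\Big|\le\big(\sup_J|f|+\operatorname{var}_Jf\big)\|Z\|_J.\tag{4}$$

Let $\Omega$ be the event that every arc $J$ satisfies

$$\Big|N(J)-n\int_J\lambda_0\Big|\le C\{nL(|J|\vee n^{-1/2})\}^{1/2}.$$

Bernstein's inequality on a mesh of width $1/n$ gives $\mathbb P(\Omega^c)\le n^{-100}$ for a suitable $C$. On $\Omega$, for $a=O(r)$,

$$\|Z_a\|_J\le C\{nL(|J|\vee n^{-1/2})\}^{1/2}+Cnr|J|.\tag{5}$$

This is $O(L/r)$ for a cell.

Three facts about a Poisson process with finite intensity $\Lambda$ are used [see Last (2016) and Last and Penrose (2017)]. Write $\nabla_tF=F(N+\delta_t)-F(N)$. Mecke's formula is

$$\mathbb E\sum_i\phi(T_i;N-\delta_{T_i})=\mathbb E\int\phi(t;N)\,d\Lambda.$$

The Poincaré inequality is $\operatorname{Var}F\le\mathbb E\int(\nabla_tF)^2d\Lambda$. Finally, if $\phi$ and $\nabla\phi$ are square integrable, then $U=\sum_i\phi(T_i;N-\delta_{T_i})-\int\phi\,d\Lambda$ satisfies

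$$\mathbb EU^2=\mathbb E\int\phi^2d\Lambda+\mathbb E\iint\nabla_{t_1}\phi(t_2)\,\nabla_{t_2}\phi(t_1)\,\Lambda(dt_1)\Lambda(dt_2).\tag{6}$$

## 3. Localization of the Posterior

For constants $A_0<A$, define

$$\mathcal T=\{g:\ |D_0|\vee|D_K|\le A_0,\ \max_k|D_k|\le A\}.$$

LEMMA 1. *There are $C_1$ and $A_0$ such that the following hold on $\Omega$, for every sufficiently large fixed $A$.*

(i) *The posterior probability of $\{|a|\le C_1r,\ g\in\mathcal T\}$ tends to one.*

(ii) *Given any $|a|\le C_1r$ and given $|D_0|\vee|D_K|\le A_0$, the posterior probability of $\max_k|D_k|>A/2$ is at most $n^{-10}$.*

PROOF. Let $\mathcal H$ be the log likelihood ratio of $\lambda$ to $\lambda_0$, and let $d=\|\lambda-\lambda_0\|_2$. The arc $\{|t-a|<b_0\}$ holds at least $cn$ points. Therefore

$$\mathcal H\le-cn\log^-g(0)+Cn\log^+g(1)-cng(1)+Cn.$$

So $\mathcal H\le-n$ unless $g$ takes its values in a fixed compact subset of $(0,\infty)$.

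In the latter case $\log(\lambda/\lambda_0)$ has bounded variation. Applying (4) on arcs of length about $r$ bounds the stochastic part of $\mathcal H$ by $C(L/r)(1+d/r)$. The deterministic part is negative and of exact order $nd^2=(L/r)(d/r)^2$.

By the lower bound on $W_J$ for cells, the set $\{|a|\le r,\ \max_k|D_k|\le\kappa_-/4\}$ has prior probability at least $e^{-CL/r}$. On this set $d=O(r)$. It follows that the posterior probability of $d\le Cr$ tends to one, for a suitable $C$.

Now $\int\lambda(t)e^{i\pi t}dt=-c_ge^{i\pi a}$, where $c_g\ge0$ and $c_{g_0}>0$. Hence $|a|\le Cd$. Comparing $\lambda$ with $\lambda_0$ on their flat arcs then bounds $D_0$ and $D_K$. This fixes $C_1$, and reduces (i) to (ii).

Part (ii) is a Peierls argument. Let $J=(\xi_i,\xi_j]$ and suppose $|D_i|\vee|D_j|\le A_0$. Monotonicity gives $D_{k-1}-\kappa_+\le D\le D_k+\kappa_+$ on $(\xi_{k-1},\xi_k]$. From (3), (4) and (5), with constants not depending on $A_0$,

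$$-CL\sum_{k=i}^j(1+D_k^2)\le H_J^a\le-cL\sum_{i<k<j}D_k^2+CL(j-i+A_0).\tag{7}$$

If some $|D_k|$ exceeds $A/2$, let $i<k<j$ be the nearest indices with $|D_i|\vee|D_j|\le A_0$. Since $D$ falls by at most $\kappa_+$ per cell, $j-i\ge(A/2-A_0)/\kappa_+$. For large $A$ this exceeds $8A_0/\kappa_-+2$, and $\Delta\ge r$. By (7), such excursions contribute to $W_J(D_i,D_j;e^{H_J^a})$ at most

$$\exp\big[-cL\{A^2/4+(j-i-2)A_0^2\}+CL(j-i+A_0)\big].$$

For comparison, choose grid values which move from $D_i$ to $0$, stay there, and then move to $D_j$, in steps of at most $\kappa_-/4$. Paths within $\kappa_-/4$ of these values have cell increments of order $r$. By (7) they contribute at least $\exp\{-CL(j-i+A_0^3)\}$.

Take first $A_0$ and then $A$ large. The ratio of the two bounds is then at most $n^{-11}$. The Markov property and a sum over the at most $n$ pairs $(i,j)$ finish the proof. □

Fix such an $A$, and write $\langle\cdot\rangle_a$ for posterior expectation given $a$ and $g\in\mathcal T$. This is defined for every configuration of the data. On $\mathcal T$ the function $D$ is bounded, and its variation on each cell is bounded. Put

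$$\hat g=\langle g\rangle_a,\qquad B=\langle D\rangle_a,\qquad \mathcal L(g)=e^{-2n\int_0^1g}\prod_ig(x_i),\qquad \ell(a)=\log\mathcal G[1_{\mathcal T}\mathcal L].$$

By Lemma 1, the posterior density of $a$ may be replaced by one proportional to the prior density times $e^{\ell(a)}$ on $|a|\le C_1r$.

## 4. The Staircase and the Decay of Correlations

Define

$$\sigma(x)=\{3\tau g_0(x)g_0'(x)/4\}^{1/3}.$$

It will be seen that $D$ is close to a sawtooth which jumps from $-\sigma$ to $\sigma$.

Fix a block $J$, and let $\rho,\kappa,\sigma$ be the values of $g_0,g_0',\sigma$ at its left end. Parametrize $J$ by $u\in[0,m]$, in units of $r$. Then $D$ falls at rate $\kappa+O(mr)$, and has upward jumps from $D_j^-$ to $D_j^+$ of size $s_j=S_j/r$. Let $y=D(0)$ and $z=D(m)$. Put

$$\psi(t)=\frac{\sigma^2-t^2}{\rho\kappa},\qquad\text{so that}\qquad\int_{-\sigma}^\sigma\psi=\tau.$$

Let $q(s)=\min(s/\epsilon,1)$. The constant $\epsilon$ is chosen so that $\epsilon<\sigma/2$ and $\tau/\epsilon\ge2\max\psi$ in every block. Define the energy

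$$\mathcal E=\rho^{-1}\int_0^m(D^2-\sigma^2)\,du+\tau\sum_jq(s_j).$$

Its minimum is found by calibration, in the spirit of ground state arguments for one dimensional chains [see Aubry and Le Daeron (1983)]. Let $\psi_\pm$ be the positive and negative parts of $\psi$. The chain rule for primitives of $\psi$ and $\psi_+$ gives, up to $O(m^2r)$,

$$\mathcal E=\int_y^z\psi+\sum_j\Big\{\tau q(s_j)-\int_{D_j^-}^{D_j^+}\psi\Big\},\tag{8}$$

$$\mathcal E=\int_y^z\psi_++\kappa\int_0^m\psi_-(D)\,du+\sum_j\Big\{\tau q(s_j)-\int_{D_j^-}^{D_j^+}\psi_+\Big\}.\tag{9}$$

Every term in braces is non-negative. Up to $O(m^2r)$, one also has $y-\kappa u\le D(u)\le z+\kappa(m-u)$. Thus (9) yields $\mathcal E\ge\mathcal E_*-O(m^2r)$, where

$$\mathcal E_*(y,z)=\int_y^z\psi_++\int_\sigma^{y\vee\sigma}\psi_-+\int_{z\wedge(-\sigma)}^{-\sigma}\psi_-.$$

Note that $\mathcal E_*$ is a function of $y$ plus a function of $z$.

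Let $W(y,z)=W_J(y,z;1_{\mathcal T}e^{H_J^0})$, where only the constraints inside $J$ are imposed. Put

$$\Xi_J=(nr)^{-1/2}\sum_{\text{cells }J'\subset J}\|Z_0\|_{J'}.$$

These variables are independent over blocks. Doob's inequality gives $\mathbb E\,\Xi_J\le Cm$.

LEMMA 2. *With $e_J=C(L^{3/4}+L^{1/2}\Xi_J)$, uniformly in $|y|,|z|\le A$,*

$$\big|\log W(y,z)+L\{m\sigma^2/\rho+\mathcal E_*(y,z)\}\big|\le e_J.$$

*Moreover, $\langle I\{\mathcal E>\mathcal E_*+1\}\rangle_0\le\exp(2e_J-L)$.*

PROOF. On $\mathcal T$, (3) and (4) give

$$H_J^0=-L\rho^{-1}\int_0^mD^2\,du+O(L^{1/2}\Xi_J+1).$$

For the upper bound, define $\theta=\tau L+O(\log L)$ by $e^{-\theta}=n^\gamma rL$. Since $e^{\theta q}-1\le qe^\theta$, the exponential formula for the jumps of $\mu$ in $J$ gives

$$\mathcal G\exp\Big\{\theta\sum_jq(s_j)\Big\}\le\exp(Cn^\gamma mre^\theta L)=e^{Cm}.$$

The additional jump in (2) raises $\sum_jq(s_j)$ by at most one. The prefactor there is $(r/\Delta)n^\gamma\alpha(J)\le Ce^{-\theta}$. Consequently, any set of paths contributes to $W(y,z)$ at most

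$$e^{Cm}\sup\exp\Big\{H_J^0-\theta\sum_jq(s_j)\Big\},$$

the supremum being over that set. As $\sum_jq(s_j)\le Cm$, this is at most $\exp\{-L(m\sigma^2/\rho+\inf\mathcal E)+e_J\}$. This proves the upper bound. The last assertion follows from the same estimate once the lower bound is known.

For the lower bound, a nearly optimal path is constructed. Let $D$ fall freely until $u_1=(y+\sigma)_+/\kappa$, and let it fall freely to $z$ after $u_2=m-(\sigma-z)_+/\kappa$. Divide $[u_1,u_2]$ into $k$ equal parts, where $k$ is the integer nearest to $\kappa(u_2-u_1)/(2\sigma)$. On each part let $D$ fall from $\sigma'$ to $-\sigma'$, so that $\sigma'=\sigma+O(1/m)$.

This path has $k+1$ jumps, each with $q=1$. Since $\psi(\pm\sigma)=0$, (9) gives $\mathcal E\le\mathcal E_*+C/m$. The interior constraints hold with a fixed margin, $A$ being large.

Allow each jump a window of length $1/L$ in $u$. In (2), place $v$ in the last window. Require $\mu$ to have one jump in each of the other windows, with $s_j$ within $1/L$ of its prescribed value, and to have remaining mass at most $1/n$ in $J$. The weight of this set is at least

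$$(n^\gamma r)^{k+1}L^{-Cm}\ge\exp\{-\tau L(k+1)-Cm\log L\}.$$

On this set $\int D^2du$ differs from its prescribed value by $O(m^2/L)$. The total error is $O(L/m+m\log L+m^2+L^{1/2}\Xi_J)$, as required. □

LEMMA 3. *With the sum taken over all jumps in $[b_0,b_1]$,*

$$\mathbb E\Big\langle\sum_jS_j\big(|D_j^+-\sigma(v_j)|+|D_j^-+\sigma(v_j)|\big)\Big\rangle_0\to0.$$

PROOF. Since $\mathbb Ee_J=O(L^{3/4})$, Lemma 2 gives $\mathbb E\langle I\{\mathcal E>\mathcal E_*+1\}\rangle_0\to0$, uniformly over blocks. When $\mathcal E\le\mathcal E_*+1$, the sum in (8) is bounded.

Fix $\zeta>0$, and call a jump irregular if $|D_j^+-\sigma|+|D_j^-+\sigma|>\zeta$. The term of an irregular jump in (8) is at least $c_\zeta s_j$. For $s_j<\epsilon$ this follows from the choice of $\epsilon$. For $s_j\ge\epsilon$ it follows by compactness, because $\int_{D^-}^{D^+}\psi$ attains $\tau$ only at $(D^-,D^+)=(-\sigma,\sigma)$.

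In any case $\sum_js_j\le Cm$ in a block. So the irregular jumps in a block have expected total size $r\{C_\zeta+o(m)\}$. Sum over the $K/m$ blocks, and then let $\zeta\to0$. □

LEMMA 4. *There is an event $\Omega'\subset\Omega$, of probability at least $1-2n^{-100}$, on which the following hold uniformly in $|a|\le n^{-2/5}$ and in non-negative $F,F_1,F_2$.*

(i) *If $F_1$ and $F_2$ depend on $g$ in two subintervals of $[b_0,b_1]$ at distance at least $R$, then*

$$\langle F_1F_2\rangle_a=\{1+O(n^{-10})\}\langle F_1\rangle_a\langle F_2\rangle_a.$$

(ii) *If $F$ depends on $g$ in a subinterval of length at most $3R$, then $\langle F\rangle_a=\{1+o(1)\}\langle F\rangle_0$. For $|a|\le h$, the $o(1)$ is $O(\eta)$.*

PROOF. The quantity $X_a[0,x]-X_0[0,x]$ is a difference of counts in two arcs of length $|a|$, whose means differ by $O(na^2)$. Hence, on $\Omega$, (4) gives

$$|H_J^a-H_J^0|\le Cr\{nL(|a|\vee h)\}^{1/2}\tag{10}$$

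for $g\in\mathcal T$, when $J$ is a cell or one of the two flat pieces. Summed over $O(R/r)$ cells, this bound is $o(1)$. It is $O(\eta)$ when $|a|\le h$.

Call a block good if $\Xi_J\le2Cm$, which has probability at least $1/2$. Let $\Omega'$ require in addition to $\Omega$ that every subinterval of $[b_0,b_1]$ of length $R$ contain at least $n^{1/2000}$ good blocks. Binomial tail bounds give the stated probability.

By Lemma 2, (10) and the additive form of $\mathcal E_*$, the kernel of a good block at $a$ satisfies

$$\log\frac{W(y,z)W(y',z')}{W(y,z')W(y',z)}\le d_n:=CL^{3/4}.$$

By Birkhoff (1957), such a kernel contracts Hilbert's projective metric by the factor $\tanh(d_n/4)$, and no positive kernel expands it. The composite kernel across a gap of length $R$ therefore has logarithmic cross-ratios at most

$$d_n\{\tanh(d_n/4)\}^{n^{1/2000}-1}\le n^{-10}.$$

It is thus of product form up to a factor $1+O(n^{-10})$, which proves (i).

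For (ii), factor $\exp(H^0_{[0,1]}-H^a_{[0,1]})$ as $F_{\rm left}F_{\rm mid}F_{\rm right}$. The middle factor collects the cells and flat pieces within $2R$ of the given interval. By (10), it differs from one by at most the asserted error. In the identity

$$\langle F\rangle_0=\frac{\langle FF_{\rm left}F_{\rm mid}F_{\rm right}\rangle_a}{\langle F_{\rm left}F_{\rm mid}F_{\rm right}\rangle_a},$$

the outer factors cancel by (i). □

## 5. The Fisher Information of the Posterior Mean

For $v$ in the interior of a cell, define a measure on paths with a marked jump of size $S$ at $v$ by

$$Q_v[F]=e^{-\ell(a)}n^\gamma\alpha'(v)\int_0^\infty e^{-S/\beta(v)}\,\mathcal G\big[(1_{\mathcal T}\mathcal LF)(g+S1_{[v,1]})\big]\,dS.\tag{11}$$

Here $F$ may also depend on $S$. By (1), $Q_v\,dv$ is the posterior mean measure of the jumps, weighted by their sizes. In particular,

$$p(v):=Q_v[1]=\hat g'(v)\quad\text{almost everywhere}.$$

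Set $p=0$ outside $(b_0,b_1)$. Applying Lemma 4 to $\mu(v,v+t]F$ and differentiating in $t$ transfers its conclusions to $Q_v[F]$, for almost every $v$.

Adding an observation at $x$ multiplies both $\langle\cdot\rangle_a$ and $Q_v$ by the density

$$g(x)/\hat g(x)=1+O(r).\tag{12}$$

LEMMA 5. *Let $|a|\le C_1r$. Then $\mathbb E\,p(v)^k\le C_kn^k$ for every $k$, and the following hold on $\Omega$.*

(i) *$p\le CL^2$.*

(ii) *Moving the marked jump by at most $h$ within a cell changes its weight in (11) by a factor $1+O(\eta)$.*

(iii) *The discontinuities of $p$ at $\xi_1,\dots,\xi_{K-1}$ are $O(n^{-9})$.*

PROOF. Moving the jump from $v$ to $v'>v$ within a cell does not affect $1_{\mathcal T}$. It changes $\log\mathcal L$ by

$$2nS(v'-v)-\int_{[v,v')}\log(1+S/g)\,dX_a.$$

The integrand is monotone and equals $S/g_0+O(r^2)$. By (4), the weight changes by a factor

$$\exp\{O(r\|Z_a\|_{[v,v']}+nr^2|v'-v|)\}.$$

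With (5), this proves (ii), and shows that the factor is bounded when $|v'-v|\le r/L^2$. The integral of $p$ over a cell is $O(r)$, so (i) follows. Using distance $1/n$ instead gives $p(v)\le Cnr\exp\{CrX_a[v-1/n,v+1/n]\}$, and hence the moment bound.

The two limits of $p$ at $\xi_k$ differ only through pairs $(g,S)$ for which exactly one of $g(\xi_k)$ and $g(\xi_k)+S$ violates the constraint there. Move the marked jump by at most $r/L^2$ to the admissible side. The resulting path has $\sup|D|>A-1$. These pairs therefore have weight at most $CL^2\langle I\{\sup|D|>A-1\}\rangle_a$, and Lemma 1(ii) gives (iii). □

By the moment bound and the Cauchy–Schwarz inequality, the complement of $\Omega'$ is negligible in every expectation below.

LEMMA 6. *At $a=0$, let $\mathcal J=\int_{b_0}^{b_1}p^2/g_0$. Then $2\mathcal J/L\to\tau\mathcal I$ in probability.*

PROOF. Put $f=(\hat g-g_0)/g_0=O(r)$, so that $\int pf'=\mathcal J+O(1)$. Away from data points and grid points, (11) gives

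$$p'(v)=2nQ_v[S]+O(p(v)).$$

At a data point $x_i$, the function $p$ drops by $Q_{x_i}[S]/\hat g(x_i)$, evaluated with that point removed from the data. Integrate by parts and apply Mecke's formula. The terms at grid points and endpoints are negligible by Lemma 5, and so

$$\mathbb E\mathcal J=2n\,\mathbb E\int Q_v[S]\Big\{\frac{g_0(v)}{\hat g(v)}f(v;X_0+\delta_v)-f(v;X_0)\Big\}dv+O(1).$$

By (12), the added point changes $\hat g(v)$ to $\langle g(v)^2\rangle/\hat g(v)$. The expression in braces is therefore

$$\frac{\langle g^2\rangle-\hat g^2}{\hat g^2}-\frac{(\hat g-g_0)^2}{g_0\hat g}=\frac{r^2}{g_0^2}\big(\langle D^2\rangle-2B^2\big)+O(r^3).$$

By Lemma 3, $S/r$ may be replaced by $2\sigma(v)$ under $Q_v$. With $\omega=\sigma/g_0^2$, a $C^1$ function, this gives

$$\frac{\mathbb E\mathcal J}{4L}=\mathbb E\int\omega\big(\langle D^2\rangle-2B^2\big)\,d\hat g+o(1).\tag{13}$$

The function $B$ is not known, but it cancels from (13). Indeed, $d\hat g=dg_0+r\,dB$, and along each path

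$$r\,d(D^2)=\sum_jS_j(D_j^++D_j^-)\delta_{v_j}-2D\,dg_0,$$

$$r\,d(D^3)=\sum_jS_j\{(D_j^+)^2+D_j^+D_j^-+(D_j^-)^2\}\delta_{v_j}-3D^2dg_0.$$

Write $\approx$ for equality up to a term tending to zero in $L^1(\mathbb P)$. Integration by parts and Lemma 3 give

$$\int\omega B^2d\hat g\approx\int\omega B^2dg_0,$$

$$\int\omega\langle D^2\rangle\,d\hat g\approx\int\omega\langle D^2\rangle\,dg_0-r\int\omega B\,d\langle D^2\rangle\approx\int\omega\big(\langle D^2\rangle+2B^2\big)\,dg_0,$$

$$3\int\omega\langle D^2\rangle\,dg_0\approx\int\omega\sigma^2d\hat g\approx\int\omega\sigma^2dg_0.$$

Substitution in (13) yields

$$\frac{\mathbb E\mathcal J}{L}\to\frac43\int\frac{\sigma^3g_0'}{g_0^2}=\tau\int\frac{g_0'^2}{g_0}=\frac{\tau\mathcal I}2.$$

It remains to bound the variance. Let $\bar x$ be the point of $[b_0,b_1]$ nearest to $x$, so that $g(x)=g(\bar x)$. By (12), $|\nabla_xp(v)|\le Crp(v)$. On $\Omega'$, Lemma 4(i) improves this to $Cn^{-10}p(v)$ when $|\bar x-v|>R$. Thus $|\nabla_x\mathcal J|\le CrRL^4$ on $\Omega'$. The Poincaré inequality gives $\operatorname{Var}\mathcal J=O(nr^2R^2L^8)\to0$. □

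## 6. Posterior Analysis for the Centre

As a function of $a$, the product $\prod_ig(|T_i-a|)$ changes only by jumps. With prior probability one, no two factors jump together. Summing these jumps by (1) shows that $\ell$ is absolutely continuous, with

$$\ell'(a)=\sum_i\phi_a(T_i;N-\delta_{T_i}),\qquad\phi_a(t)=-\operatorname{sgn}(t-a)\,\frac p{\hat g}(|t-a|).$$

Here $p$ and $\hat g$ are computed at $a$. For $|a|\le C_1r$,

$$n\int\phi_a\lambda_0=-n\int\{g_0(v+a)-g_0(v-a)\}\,d\log\hat g(v)=-n\mathcal Ia+O(n|a|r).\tag{14}$$

To see this, note that the expression in braces is $2ag_0'(v)+O(a^2)$, except within $|a|$ of $b_0$ or $b_1$. There it is $O(|a|)$, and $\hat g$ rises by $O(r)$. Then integrate by parts, using $\hat g=g_0+O(r)$.

Define the centred score $U_a=\ell'(a)-n\int\phi_a\lambda_0$.

LEMMA 7. (i) *For $|a|\le C_1r$, $\mathbb EU_a^2\le CnL^4$.*

(ii) *For $|a|\le h$, $\mathbb E(U_a-U_0)^2\le Cn^{0.93}$.*

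(iii) *$U_0/(\tau n\mathcal IL)^{1/2}$ converges in distribution to $\mathcal N(0,1)$.*

PROOF. Put $x=|t_1-a|$ and $v=|t_2-a|$. By (12), $\nabla_{t_1}\phi_a(t_2)=-\operatorname{sgn}(t_2-a)\Gamma_a(x,v)$, where

$$\Gamma_a(x,v)=\frac{Q_v[g(x)]}{\langle g(x)g(v)\rangle_a}-\frac{p(v)}{\hat g(v)}=r\,\frac{Q_v[D(x)]-p(v)B(x)}{g_0(x)g_0(v)}+O(r^2p(v)).\tag{15}$$

In particular, $|\Gamma_a|\le CrL^2$ on $\Omega$.

(i) The first term of (6) is $O(nL^4)$. Summing over the signs of $t_1-a$ and $t_2-a$ turns the second into

$$n^2\,\mathbb E\iint\Gamma_a(x,v)\Gamma_a(v,x)\{\lambda_0(a+x)-\lambda_0(a-x)\}\{\lambda_0(a+v)-\lambda_0(a-v)\}\,dx\,dv.$$

This is $O(n^2a^2r^2L^4)=o(n)$.

(ii) Apply (6) to $\phi=\phi_a-\phi_0$, and bound its last term by $Cn^2\,\mathbb E\iint(\nabla\phi)^2$. Work on $\Omega'$, and put $x'=|t_1|$, $v'=|t_2|$. Only $t_2$ with $v$ or $v'$ in $(b_0,b_1)$ contribute. Call such a $t_2$ exceptional if $v$ and $v'$ are not in the same cell. The exceptional points have measure $O(h/r)$.

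At the other points, Lemmas 4(ii) and 5(ii) give $|\phi|\le C\eta L^2$. So the first term of (6) is $O\{nL^4(\eta^2+h/r)\}$.

If $|\bar x-v|>2R$, then Lemma 4(i) and (15) give $|\nabla\phi|\le n^{-9}$. The remaining pairs $(t_1,t_2)$ have measure $O(R)$. Among them, those with $t_2$ exceptional or $|x-v|\le h$ have measure $O(hR/r)$. For the rest, Lemmas 4(ii) and 5(ii) give, with superscripts indicating the centre,

$$Q_v^a[D(x)]-p^a(v)B^a(x)=Q_{v'}^0[D(x)]-p^0(v')B^0(x)+O(\eta L^2).$$

It remains to replace $x$ by $x'$. For fixed $t_2$, every path $D$ has variation $O(R/r)$ over the relevant values of $x$. Hence $\int|D(x)-D(x')|\,dt_1\le ChR/r$ over those values. Altogether,

$$\iint|\nabla\phi|\le CrL^2R(\eta+h/r+r)\le CrL^2R\eta.$$

Since $|\nabla\phi|\le CrL^2$, the last term of (6) is at most

$$Cn^2r^2L^4R\eta=CL^5n^{1+1/1000-1/13}\le Cn^{0.93}.$$

(iii) By symmetry, $U_0=-\sum_i\operatorname{sgn}(T_i)w_i$, where $w_i$ is $(p/\hat g)(x_i)$ computed without $x_i$. Given $X_0$, the weights are fixed and the signs are independent and fair.

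By (12), $w_i=\{1+O(r)\}p(x_i+)/g_0(x_i)$. Divide each cell into intervals of length between $h/2$ and $h$. On $\Omega$, up to factors $1+O(\eta)$, the function $p$ is constant on each interval and the interval contains $2n\int g_0$ points. Therefore

$$\sum_iw_i^2=\{1+O(\eta)\}\,2n\mathcal J.$$

By Lemma 6, $\sum_iw_i^2/(nL)\to\tau\mathcal I$ in probability. Also $\max_iw_i\le CL^2$ on $\Omega$. Lindeberg's theorem applies conditionally on $X_0$. □

THEOREM 1. *Assume* (A) *and* (B), *and let $\hat a_n$ be the posterior median of $a$. Then*

$$\big\|\Pi(a\in\cdot\mid N)-\mathcal N\big(\hat a_n,(n\mathcal I)^{-1}\big)\big\|_{TV}\to0$$

*in probability, and*

$$\Big\{\frac{n\mathcal I}{(1/3-\gamma)\log n}\Big\}^{1/2}(\hat a_n-a_0)\to\mathcal N(0,1)$$

*in distribution.*

PROOF. By (14),

$$\ell(a)-\ell(0)=\int_0^aU_b\,db-n\mathcal Ia^2/2+O(na^2r).$$

Lemma 7(ii) gives $\mathbb E\int_{-h}^h|U_b-U_0|\,db\le Chn^{0.465}\to0$. Hence

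$$\sup_{|a|\le h}\big|\ell(a)-\ell(0)-aU_0+n\mathcal Ia^2/2\big|\to0\quad\text{in probability}.\tag{16}$$

For $k\ge0$, consider the integral of $|U_b|$ over $|b|\le\min(2^{k+1}h,C_1r)$. By Lemma 7(i) and Markov's inequality, it exceeds $n\mathcal I(2^kh)^2/8$ with probability at most $C2^{-k}/L$. Summing over $k$ shows that, with probability tending to one,

$$\ell(a)-\ell(0)\le-n\mathcal Ia^2/4\qquad\text{for all }h\le|a|\le C_1r.\tag{17}$$

By Lemma 7(iii), $U_0/(n\mathcal I)=O_P\{(L/n)^{1/2}\}=o_P(h)$. So (16) makes the integral of $e^{\ell(a)-\ell(0)}$ over $|a|\le h$ at least $cn^{-1/2}$, with probability tending to one. The range in (17) contributes at most $e^{-cL^6}$.

Together with Lemma 1, this shows that the posterior is within $o_P(1)$ in total variation of $\mathcal N(U_0/(n\mathcal I),(n\mathcal I)^{-1})$. It follows that $\hat a_n=U_0/(n\mathcal I)+o_P(n^{-1/2})$. Lemma 7(iii) completes the proof. □

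COROLLARY 1. *Under* (A) *and* (B):

(i) *The posterior probability of $|a-a_0|\le M_n(\log n/n)^{1/2}$ tends in probability to one if $M_n\to\infty$, and to zero if $M_n\to0$.*

(ii) *The equal-tailed credible interval of any fixed level in $(0,1)$ covers $a_0$ with probability tending to zero.*

(iii) *After dilation about $\hat a_n$ by the factor $\{(1/3-\gamma)\log n\}^{1/2}$, its coverage tends to the nominal level.*

PROOF. By Theorem 1, the endpoints of the interval are $\hat a_n\pm\{z+o_P(1)\}(n\mathcal I)^{-1/2}$, where $z$ is the usual normal quantile. Each statement now follows from the two limits in that theorem. □

REMARK 1. The loss is caused by the prior. The moment estimator $\pi^{-1}\arg(-\sum_je^{i\pi T_j})$ is $\sqrt n$-consistent, because the first Fourier coefficient of $\lambda_0$ does not vanish. The inflation factor $\tau\log n$ is, to first order, the prior cost of one step of the staircase in Lemma 2.

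6.1 *Dirichlet mixtures of uniforms.* Consider the density

$$f(t)=\int\frac{I\{|t-a|\ge v\}}{2-2v}\,P(dv),\tag{18}$$

where $P$ is a Dirichlet process with shape $n^\gamma\alpha$. This is a mixture of uniform laws on arcs centred at the antipode of $a$. It is the circular form of the prior of Brunner and Lo (1989).

THEOREM 2. *Let $T_1,\dots,T_n$ be iid from a probability density $\lambda_0$ satisfying* (A). *Use the model* (18), *with $\alpha$ and the prior of $a$ as in* (B). *Then the conclusions of Theorem 1 and Corollary 1 hold.*

PROOF. Take $\beta(v)=1/(2-2v)$. Then $\int\lambda$ is the total mass of an unweighted gamma process. It is independent of $\lambda/\int\lambda$, which has the law (18). So the Dirichlet posterior of $a$ is the posterior studied above, evaluated at $N^*=\sum_{i\le n}\delta_{T_i}$.

The law of $N^*$ is the Poisson law conditioned on an event of probability of order $n^{-1/2}$. Hence $N^*$ satisfies $\Omega$ with probability tending to one, and Lemma 1 applies to it.

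Let $V=[-b_0/2,b_0/2]$. Construct $N$ by replacing the points of $N^*$ in $V$ by an independent Poisson process with intensity $n\lambda_0$ on $V$. The density of the law of $N$ with respect to the Poisson law is a ratio of binomial to Poisson probabilities for the count outside $V$. By Stirling's formula this ratio is bounded. Thus (16), (17), Lemma 6 and the event $\Omega'$ all carry over to $N$ in probability. The signs are still fair given $X_0$, so Lemma 7(iii) also holds.

For $|a|\le C_1r$, the function $\ell^*$ computed from $N^*$ satisfies

$$\ell^*(a)=\ell(a)+\log\langle g(b_0)^j\rangle_a,\qquad j=N^*(V)-N(V)=O_P(\sqrt n).$$

For $|a|\le n^{-2/5}$, Lemma 4(ii) shows that the last term differs from its value at $0$ by $o(1)$, uniformly in $j$. For larger $|a|$, the difference is $O(|j|r)=o_P(n^{1/5})$, which is negligible against $na^2$. Hence $\ell^*$ satisfies (16), and satisfies (17) with a smaller constant. The proof ends as before. □

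REMARK 2. The flat bottom and rim, and the matching support of $\alpha$, are used to anchor the staircase in Lemma 1. The results do not cover $b_0=0$, priors allowing jumps on the flat parts, or $\gamma\ge1/3$. Nor do they cover censored lifetimes, for which the exposure is not symmetric about $a$.
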